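\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{Noisy DPC with Steered Sampling\\ of the Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study a Gaussian channel with white Gaussian interference, a noisy version of which can be read only through $m$ linear samples per block of $n$ symbols. The sampling node may steer the sampling directions using everything it knows. We first find the capacity when the transmitter samples noncausally and $m/n\to\kappa\in(0,1)$, with or without a second, complete noisy observation at the receiver. It strictly exceeds the capacity with $m$ fixed samples revealed to both ends, and adapting the directions to earlier samples is unnecessary. We then take a single observation and show that steering breaks the known equivalence of transmitter and receiver side information in both directions. As $\kappa\to0$, sampling gains $\Theta(\sqrt{\kappa})$ in rate at the transmitter and only $O(\kappa\log(1/\kappa))$ at the receiver. For fixed $\kappa$ and large power, the receiver is strictly the better location. For fixed $m$ and fixed error probability we find the exact second-order coding rate at both locations: one sample is worth $\Theta(\sqrt n)$ nats at the transmitter and $o(\sqrt n)$ at the receiver.
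\end{abstract}

\section{INTRODUCTION}

Consider $n$ uses of the channel
\begin{equation}
\mathbf{Y}=\mathbf{X}+\mathbf{S}+\mathbf{Z}_0, \label{eq:chan}
\end{equation}
with input power $P$, interference $\mathbf{S}\sim\mathcal{N}(0,Q\mathbf{I}_n)$, and observations $\mathbf{M}_i=\mathbf{S}+\mathbf{Z}_i$, $i=1,2$. The noises $\mathbf{Z}_i\sim\mathcal{N}(0,N_i\mathbf{I}_n)$, $i=0,1,2$, and $\mathbf{S}$ are mutually independent. Peng and Rajan~\cite{PR} showed that, with $\mathbf{M}_1$ at the transmitter and $\mathbf{M}_2$ at the receiver, dirty paper coding (DPC) achieves the capacity
\begin{equation}
C\Big(\frac{P}{\mu Q+N_0}\Big),\qquad \frac1\mu=1+\frac{Q}{N_1}+\frac{Q}{N_2}, \label{eq:PR}
\end{equation}
where $C(x)=\frac12\log(1+x)$. An observation therefore has the same value at either end of the link. In their cognitive application, however, observing is costly, and the transmitter listens to only $m$ of the $n$ symbols.

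We impose such a budget in the noncausal setting of~(\ref{eq:PR}). Suppose that a node can read only $m$ linear functionals of $\mathbf{M}_1$, as with a compressive front end. What should it measure, and does its location still not matter? Since $\mathbf{M}_1$ is white, one might expect all choices to be equally good. But the transmitter can steer its measurements by the message, and the receiver can steer them by $\mathbf{Y}$.

Sec.~\ref{sec:tx} gives the capacity of a steering transmitter as a maximum over one scalar. The optimal transmitter lets the message select a subspace, samples it, and spends all its power there, partly on \emph{amplifying} the interference. Sec.~\ref{sec:rx} compares the two locations when $\mathbf{M}_1$ is the only observation. Neither location is always better. When $m$ is proportional to $n$ we only bound the capacity of the steering receiver, which suffices for this conclusion. When $m$ is fixed we solve both problems to second order.

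\section{Steered Sampling at the Transmitter}\label{sec:tx}

\subsection{System Model}
The message $W$ is uniform on $\{1,\ldots,K\}$ and independent of the interference and noises. Before transmitting, the encoder takes the samples
\begin{equation}
O_j=\mathbf{a}_j^T\mathbf{M}_1,\qquad j=1,\ldots,m, \label{eq:samples}
\end{equation}
where $\mathbf{a}_j$ is any measurable function of $W$ and $O^{j-1}=(O_1,\ldots,O_{j-1})$. The components of $\mathbf{M}_1$ along earlier directions are already known, so we take the $\mathbf{a}_j$ orthonormal without loss of generality. The input $\mathbf{X}$ is a function of $W$ and $\mathbf{O}=O^m$, and satisfies $\|\mathbf{X}\|^2\le nP$. The decoder sees $(\mathbf{Y},\mathbf{M}_2)$ only. Let $C_T(\kappa)$ be the capacity, under average error probability, when $m=\lfloor\kappa n\rfloor$ and $0<\kappa<1$.

We assume $P,Q,N_0>0$, $0\le N_1<\infty$ and $0<N_2\le\infty$. If $N_2=\infty$, then $\mathbf{M}_2$ is absent and is deleted from all expressions. Logarithms are natural. Define
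\[
q=\frac{Q}{1+Q/N_2},\quad \nu=q+N_0,\quad \nu_1=\mu Q+N_0 .
\]
Thus $\nu$ and $\nu_1$ are the variances of $S+Z_0$ given $M_2$ and given $(M_1,M_2)$. With $c=1-q/Q$, $g=q+N_1$ and $\theta=q/g$, Gaussian regression gives
\begin{equation}
\mathbf{M}_1=c\mathbf{M}_2+\mathbf{G},\quad
\mathbf{S}+\mathbf{Z}_0=c\mathbf{M}_2+\theta\mathbf{G}+\mathbf{E}. \label{eq:reg}
\end{equation}
Here $\mathbf{M}_2$, $\mathbf{G}$ and $\mathbf{E}$ are independent and white. The entries of $c\mathbf{M}_2$, $\mathbf{G}$ and $\mathbf{E}$ have variances $Q-q$, $g$ and $\nu_1$, and $\nu=\nu_1+\theta^2g>\nu_1$.

If the directions are fixed in advance, a rotation splits~(\ref{eq:chan}) into two parallel channels. The arguments of~\cite{PR} then give the capacity
\begin{equation}
C_F(\kappa)=\max\Big\{\kappa C\Big(\frac{P_1}{\nu_1}\Big)+(1-\kappa)C\Big(\frac{P_0}{\nu}\Big)\Big\}, \label{eq:CF}
\end{equation}
over $P_0,P_1\ge0$ with $\kappa P_1+(1-\kappa)P_0=P$. This holds whether the samples go to the transmitter, to the receiver, or to both.

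\subsection{Related Work}
The equivalence~(\ref{eq:PR}), see also~\cite{PR2}, extends Costa's theorem~\cite{Costa} and uses Gel'fand--Pinsker coding~\cite{GP}. The closest model to ours is the probing channel of Asnani, Permuter and Weissman~\cite{APW}, which builds on~\cite{Weissman}. There the message determines which \emph{symbols} of the state are observed. They give a single-letter formula for discrete channels and a lower bound for the Gaussian dirty paper channel. They also consider a decoder that probes after seeing the whole output, and relate it to the open problem of relaying with infinite look-ahead. We allow arbitrary linear samples, chosen adaptively, and obtain an explicit capacity. We do not solve the symbolwise Gaussian problem, but we show that its gain is of smaller order as $\kappa\to0$.

Our code combines known ingredients. Splitting the input into a scaled state and a DPC signal is due to Sutivong \emph{et al.}~\cite{Sutivong}, who used it for state estimation. Lapidoth, Wang and Yan~\cite{LWY} use one random rotation per message and correlate the input with the noise. Their capacity grows as the square root of the rate of a message-cognizant helper. That helper sees the entire noise sequence and reports to both ends. In our model no node sees all of $\mathbf{M}_1$, and the decoder is told nothing about the samples.

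Second-order rates of the Gaussian channel were found in~\cite{Hayashi,PPV}, whose converse method we use, and those of Costa's channel in~\cite{Scarlett}. Kosut, Effros and Langberg~\cite{KEL} showed that a bounded amount of encoder cooperation can change the second-order rate of a multiple access channel. Theorem~\ref{thm:second} exhibits a similar effect.

\subsection{Channel Capacity}
For real $\beta$, let
\begin{align*}
p&=P/\kappa-\beta^2(Q+N_1),\\
v_1&=P/\kappa+\nu+2\beta q-\beta^2(Q-q),\\
v&=P+\nu+2\kappa\beta q-\kappa^2\beta^2(Q-q).
\end{align*}
Expanding the right-hand sides verifies that
\begin{align}
v_1&=p+\nu_1+(\beta+\theta)^2g, \label{eq:v1}\\
v&=\kappa v_1+(1-\kappa)\nu+\kappa(1-\kappa)\beta^2(Q-q). \label{eq:v}
\end{align}

\begin{thm}\label{thm:cap}
For the model above and $0<\kappa<1$, the capacity is $C_T(\kappa)=\max_{\beta:\,p\ge0}R(\beta)$, where
\begin{equation}
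R(\beta)=\kappa C\Big(\frac{p}{\nu_1}\Big)+\frac12\log\frac{v}{v_1^{\kappa}\,\nu^{1-\kappa}}. \label{eq:R}
\end{equation}
It is achieved with directions that depend on the message alone.
\end{thm}

\emph{Remark:} The first term of~(\ref{eq:R}) is the noisy DPC rate inside the sampled subspace. The second term, which we call $\Lambda$, is the rate carried by the choice of subspace. It is nonnegative by~(\ref{eq:v}). At $\kappa=1$ it vanishes, $\beta=0$ is optimal, and the formula reduces to~(\ref{eq:PR}).

The converse in~\cite{PR} reveals the observations to the receiver. That is too generous here, since the directions may identify the message. We instead bound from below what $\mathbf{Y}$ must reveal about the samples, one sample at a time. Adaptivity is handled by the following standard fact.

\begin{lem}\label{lem:rot}
Let $\mathbf{V}$ be a matrix with $n$ i.i.d.\ centered Gaussian rows, independent of $\Omega$. Let $\mathbf{a}_1,\ldots,\mathbf{a}_n$ be orthonormal, with $\mathbf{a}_j$ a function of $\Omega$ and $(\mathbf{a}_i^T\mathbf{V})_{i<j}$. Then the rows $\mathbf{a}_j^T\mathbf{V}$ are i.i.d., have the law of a row of $\mathbf{V}$, and are independent of $\Omega$.
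\end{lem}

\emph{Proof:} Condition on $\Omega$ and $(\mathbf{a}_i^T\mathbf{V})_{i<j}$. Assume inductively that the coordinates of $\mathbf{V}$ in an orthonormal basis of $\{\mathbf{a}_1,\ldots,\mathbf{a}_{j-1}\}^\perp$ are i.i.d.\ with the original law. By rotation invariance this holds in every such basis. The vector $\mathbf{a}_j$ is fixed under the conditioning, so we may start the basis with it. This gives the claim for row $j$ and the hypothesis for $j+1$. $\hfill\square$

\emph{Proof of the converse:} Fix a code, and write $\kappa=m/n$ in this proof. Complete $\mathbf{a}_1,\ldots,\mathbf{a}_m$ to an orthonormal basis that depends only on $(W,\mathbf{O})$. A tilde denotes coordinates in this basis, for example $\tilde Y_j=\mathbf{a}_j^T\mathbf{Y}$. Set
\[
\beta=\frac{\sum_{j\le m}\Ex[\tilde X_jO_j]}{m(Q+N_1)},\qquad X'_j=\tilde X_j-\beta O_j\quad(j\le m).
\]
By Lemma~\ref{lem:rot} with $\Omega=W$, the triples $(\tilde M_{2,j},\tilde G_j,\tilde E_j)$ are i.i.d.\ and independent of $W$. In particular $\Ex O_j^2=Q+N_1$, so $\sum_{j\le m}\Ex[X'_jO_j]=0$. The power constraint then gives
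\begin{equation}
\sum_{j\le m}\Ex X_j'^2+\sum_{j>m}\Ex\tilde X_j^2\le mp, \label{eq:pow}
\end{equation}
and hence $p\ge0$.

Each $\tilde X_j$ is a function of $(W,\mathbf{O})$. For $j>m$ it is therefore independent of the $j$th triple. For $j\le m$, each entry of the triple is a constant multiple of $O_j$ plus a centered variable independent of $(W,\mathbf{O})$. Hence
\begin{equation}
\sum_{j\le m}\Ex\big[X'_j\,(\tilde M_{2,j},\tilde G_j,\tilde E_j)\big]=(0,0,0). \label{eq:orth}
\end{equation}
Since $W$ and $\mathbf{M}_2$ are independent,
\begin{align}
I(W;\mathbf{Y},\mathbf{M}_2)={}&h(\mathbf{Y}|\mathbf{M}_2)-h(\mathbf{Y}|W,\mathbf{M}_2,\mathbf{O})\nonumber\\
&-I(\mathbf{O};\mathbf{Y}|W,\mathbf{M}_2). \label{eq:three}
\end{align}
We treat the three terms in turn.

1) By~(\ref{eq:reg}), coordinate $j$ of $\mathbf{Y}-(1+\kappa\beta)c\mathbf{M}_2$ is
\begin{align*}
&X'_j+(\beta+\theta)\tilde G_j+\tilde E_j+(1-\kappa)\beta c\tilde M_{2,j}, && j\le m,\\
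&\tilde X_j+\theta\tilde G_j+\tilde E_j-\kappa\beta c\tilde M_{2,j}, && j>m.
\end{align*}
By~(\ref{eq:v1}), (\ref{eq:v}), (\ref{eq:pow}) and~(\ref{eq:orth}), the expected squared norm of this vector is at most $nv$. The norm does not depend on the basis, so
\begin{equation}
h(\mathbf{Y}|\mathbf{M}_2)\le\tfrac n2\log(2\pi ev). \label{eq:t1}
\end{equation}

2) Apply Lemma~\ref{lem:rot} with $\Omega=(W,\mathbf{M}_2)$ and $\mathbf{V}=[\mathbf{G},\mathbf{E}]$. The pairs $(\tilde G_j,\tilde E_j)$ are i.i.d.\ and independent of $\Omega$. Given $\Omega$, the sequences $O^j$ and $\tilde G^j$ determine each other for each $j\le m$. Given $(\Omega,\mathbf{O})$, the unknown part of $\tilde Y_j$ is thus $\tilde E_j$ for $j\le m$, and $\theta\tilde G_j+\tilde E_j$ for $j>m$. Therefore
\begin{equation}
h(\mathbf{Y}|\Omega,\mathbf{O})=\tfrac n2\log\big(2\pi e\,\nu_1^{\kappa}\nu^{1-\kappa}\big). \label{eq:t2}
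\end{equation}

3) For $j\le m$, the direction $\mathbf{a}_j$ is chosen before $O_j$ is seen. So
\[
L_j=\tilde Y_j-(1+\beta)c\tilde M_{2,j}=(\beta+\theta)\tilde G_j+X'_j+\tilde E_j
\]
is a function of $(\mathbf{Y},\Omega,\tilde G^{j-1})$. With $t=(\beta+\theta)g/v_1$, equations (\ref{eq:v1}), (\ref{eq:pow}) and~(\ref{eq:orth}) give
\begin{align*}
\frac1m\sum_{j\le m}\Ex(\tilde G_j-tL_j)^2&\le(1-t(\beta+\theta))^2g+t^2(p+\nu_1)\\
&=g(p+\nu_1)/v_1 .
\end{align*}
The chain rule, the Gaussian entropy bound and Jensen's inequality now yield
\begin{align}
I(\mathbf{O};\mathbf{Y}|\Omega)&\ge\sum_{j\le m}\big[h(\tilde G_j)-h(\tilde G_j-tL_j)\big]\nonumber\\
&\ge\frac m2\log\frac{v_1}{p+\nu_1}. \label{eq:t3}
\end{align}

Substituting (\ref{eq:t1})--(\ref{eq:t3}) in~(\ref{eq:three}) gives $I(W;\mathbf{Y},\mathbf{M}_2)\le nR(\beta)$. The converse follows from Fano's inequality and the continuity of $\max_\beta R(\beta)$ in $\kappa$. $\hfill\square$

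\subsection{Achievability of Capacity}
By continuity, we may assume $p>0$ and evaluate $p,v_1,v$ at a power slightly below the constraint. Let $X'\sim\mathcal{N}(0,p)$ be independent of the scalars $S,Z_0,Z_1,Z_2$. Put $\gamma=p/(p+\nu_1)$, $\alpha=\gamma(\beta+\theta)$ and
\[
X=X'+\beta M_1,\quad U=X'+\alpha M_1,\quad Y=X+S+Z_0 .
\]
By~(\ref{eq:reg}),
\[
U-\gamma\big(Y-(1-\theta)cM_2\big)=(1-\gamma)X'-\gamma E .
\]
This variable has variance $\gamma\nu_1$. It is independent of $(X'+E,M_1,M_2)$, and hence of $(Y,M_2)$. As in~\cite{Costa}, it follows that
\begin{equation}
I(U;Y,M_2)-I(U;M_1)=\tfrac12\log\frac{p}{\gamma\nu_1}=C\Big(\frac p{\nu_1}\Big). \label{eq:costa}
\end{equation}

Let $\Sigma_1$ and $\Sigma_0$ be the covariance matrices of $(Y,M_2)$ and $(S+Z_0,M_2)$, and let $\Sigma=\kappa\Sigma_1+(1-\kappa)\Sigma_0$. Under $\Sigma_1$ and $\Sigma_0$, the regression of the first entry on $M_2$ has slopes $(1+\beta)c$ and $c$, and residual variances $v_1$ and $\nu$. By~(\ref{eq:v}), the residual variance under $\Sigma$ is $v$. The divergences between the corresponding centered Gaussian laws therefore satisfy
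\begin{align}
&\kappa D(\Sigma_1\|\Sigma)+(1-\kappa)D(\Sigma_0\|\Sigma)\nonumber\\
&\qquad=\frac12\log\frac{|\Sigma|}{|\Sigma_1|^\kappa|\Sigma_0|^{1-\kappa}}=\Lambda. \label{eq:gap}
\end{align}
Fix a small $\delta>0$. The constants in $O(\delta)$ below do not depend on $n$ or $\delta$.

\emph{Random codebook generation:}

1) For each message $w$, draw an independent Haar orthogonal $n\times n$ matrix $\mathbf{A}_w$.

2) For each $w$, independently draw $J=\lceil e^{mI(U;M_1)+n\delta}\rceil$ words $\mathbf{U}(w,l)\in\mathbb{R}^m$ whose entries are i.i.d.\ copies of $U$.

\emph{Encoding:}

1) To send $w$, sample along the first $m$ rows of $\mathbf{A}_w$.

2) Find $\mathbf{U}=\mathbf{U}(w,l)$ such that the empirical second moments of $(\mathbf{U},\mathbf{O})$ are within $\delta$ of those of $(U,M_1)$. Since $\frac1m\log J$ exceeds $I(U;M_1)$ by at least $\delta$, the usual covering argument of rate distortion theory~\cite{Gallager} shows that this succeeds with probability tending to one.

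3) Pad $\mathbf{U}+(\beta-\alpha)\mathbf{O}$ with $n-m$ zeros, multiply by $\mathbf{A}_w^T$, and transmit. For small $\delta$ this meets the power constraint. If step 2 fails, transmit zero.

\emph{Decoding:}

Let $\mathbf{V}=[\mathbf{Y},\mathbf{M}_2]$. A pair $(\mathbf{U},\mathbf{A}\mathbf{V})$ \emph{passes} if the following two conditions hold to within $k\delta$, for a constant $k$ chosen below.

1) The entries of $\mathbf{U}$ and the first $m$ rows of $\mathbf{A}\mathbf{V}$ have the empirical second moments of $(U,Y,M_2)$.

2) The other rows have empirical second moment matrix $\Sigma_0$.

The decoder outputs $w$ if it is the only message for which some $(\mathbf{U}(w,l),\mathbf{A}_w\mathbf{V})$ passes.

\emph{Proof of achievability:}

Condition on the codebook and $\mathbf{O}$, and suppose that encoding succeeds. For $j\le m$, row $j$ of $\mathbf{A}_w\mathbf{V}$ is a fixed linear function of $(U_j,O_j)$ plus i.i.d.\ Gaussian noise, as in the scalar model. The other rows are i.i.d.\ $\mathcal{N}(0,\Sigma_0)$. By the law of large numbers, for a suitable $k$ independent of $\delta$, the transmitted pair passes with probability tending to one. In that event $\mathbf{V}^T\mathbf{V}/n=\Sigma+O(\delta)$.

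Fix such a $\mathbf{V}$. A pair $(\mathbf{U},\mathbf{A})$ belonging to another message is independent of it. Let $\mathbf{\Gamma}$ have $n$ i.i.d.\ $\mathcal{N}(0,\Sigma)$ rows, independent of $\mathbf{U}$. By rotation invariance, $\mathbf{\Gamma}(\mathbf{\Gamma}^T\mathbf{\Gamma})^{-1/2}$ is a uniform orthonormal frame independent of $\mathbf{\Gamma}^T\mathbf{\Gamma}$. We may therefore realize $\mathbf{A}\mathbf{V}$ as
\[
\mathbf{\Gamma}(\mathbf{\Gamma}^T\mathbf{\Gamma})^{-1/2}(\mathbf{V}^T\mathbf{V})^{1/2}.
\]
The event that $\mathbf{\Gamma}^T\mathbf{\Gamma}/n$ is within $\delta$ of $\Sigma$ is independent of $(\mathbf{U},\mathbf{A}\mathbf{V})$ and has probability at least $1/2$ for large $n$. On it, $\mathbf{\Gamma}=\mathbf{A}\mathbf{V}(\mathbf{I}+O(\delta))$. So the probability that $(\mathbf{U},\mathbf{A}\mathbf{V})$ passes is at most twice the probability that $(\mathbf{U},\mathbf{\Gamma})$ passes with tolerance $O(\delta)$.

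Consider the product law with $m$ rows distributed as $(U,Y,M_2)$ and $n-m$ rows distributed as $\mathcal{N}(0,\Sigma_0)$. Its log-likelihood ratio against the law of $(\mathbf{U},\mathbf{\Gamma})$ is affine in the empirical second moments. By~(\ref{eq:gap}), on the passing set it equals $n[\kappa I(U;Y,M_2)+\Lambda+O(\delta)]$ for large $n$. Changing measure, a wrong pair passes with probability at most
\[
2\exp\{-n[\kappa I(U;Y,M_2)+\Lambda-O(\delta)]\}.
\]
There are fewer than $KJ$ wrong pairs. By~(\ref{eq:costa}) and the union bound, every rate below $R(\beta)-O(\delta)$ is achievable. Letting $\delta\to0$ proves Theorem~\ref{thm:cap}. $\hfill\square$

\subsection{Special Cases}
\underline{Comparison with fixed samples:}
For all $0<\kappa<1$,
\begin{equation}
C_T(\kappa)>C_F(\kappa). \label{eq:strict}
\end{equation}
To see this, let $\Delta(x)=C(x/\nu_1)-C(x/\nu)$, which increases strictly to $\frac12\log(\nu/\nu_1)$. Then $R(0)=C(P/\nu)+\kappa\Delta(P/\kappa)$, whereas the objective in~(\ref{eq:CF}) is
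\[
\big[\kappa C(P_1/\nu)+(1-\kappa)C(P_0/\nu)\big]+\kappa\Delta(P_1).
\]
The bracket is at most $C(P/\nu)$, with equality only if $P_1=P$. The last term is at most $\kappa\Delta(P/\kappa)$, with equality only if $P_1=P/\kappa$. This proves~(\ref{eq:strict}). It also shows that $C_F(\kappa)=C(P/\nu)+O(\kappa)$.

\underline{Sparse sampling:}
Rewrite~(\ref{eq:R}) as
\begin{equation}
R(\beta)=\frac12\log\frac v\nu+\frac\kappa2\log\frac{\nu(p+\nu_1)}{\nu_1v_1}. \label{eq:R2}
\end{equation}
Let $\kappa\to0$ with the other parameters fixed. Since $\nu_1\le p+\nu_1\le v_1=O(1/\kappa)$, the second term is $O(\kappa\log(1/\kappa))$ uniformly in $\beta$. The constraint $p\ge0$ reads $\kappa|\beta|\le\sqrt{\kappa P/(Q+N_1)}$, so $v=P+\nu+2\kappa\beta q+O(\kappa)$. Maximizing over $\beta$,
\begin{equation}
C_T=C\Big(\frac P\nu\Big)+\frac{q}{P+\nu}\sqrt{\frac{\kappa P}{Q+N_1}}+O\Big(\kappa\log\frac1\kappa\Big). \label{eq:sqrt}
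\end{equation}
To attain the square root term, almost all the power must go into amplifying the sampled interference.

\underline{Symbolwise probing:}
Suppose, as in~\cite{APW}, that the message selects only a set of $m$ coordinates. Reveal this set to the receiver. Its entropy is at most $\log\binom nm$, and given the set the mutual information is at most $nC_F(m/n)$. The gain over $C(P/\nu)$ is then $O(\kappa\log(1/\kappa))$, so symbolwise probing cannot attain~(\ref{eq:sqrt}).

\section{Moving the Sampler to the Receiver}\label{sec:rx}

In this section $\mathbf{M}_1$ is the only observation. Thus $N_2=\infty$ and $\nu=Q+N_0$, and we write
\[
d=\nu-\nu_1=\frac{Q^2}{Q+N_1},\qquad \rho=\frac{P}{P+\nu}.
\]
When the sampler is at the receiver, $\mathbf{X}$ depends on $W$ alone. The receiver takes the samples~(\ref{eq:samples}) with $\mathbf{a}_j$ a function of $(\mathbf{Y},O^{j-1})$, and decodes from $(\mathbf{Y},\mathbf{O})$. Let $C_R(\kappa)$ be the capacity for $m=\lfloor\kappa n\rfloor$.

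\begin{thm}\label{thm:rx}
Let $N_2=\infty$, and fix $Q,N_0,N_1$.

1. For all $P>0$ and $0<\kappa<1$,
\begin{equation}
C_R(\kappa)\le C\Big(\frac P\nu\Big)+\kappa C\Big(\frac{\rho d}{\kappa\nu_1}\Big). \label{eq:CRub}
\end{equation}
For each $P$, we have $C_T(\kappa)>C_R(\kappa)$ for all small enough $\kappa$.

2. For each $0<\kappa<1$,
\begin{equation}
\liminf_{P\to\infty}\,[C_R(\kappa)-C_T(\kappa)]\ge\frac{d^2\sin^2(\pi\kappa)}{160\,\nu^2}>0. \label{eq:rev}
\end{equation}
\end{thm}

\emph{Proof:} Regressing $\mathbf{M}_1$ on $\mathbf{S}+\mathbf{Z}_0$ gives
\begin{equation}
\mathbf{M}_1=\lambda(\mathbf{Y}-\mathbf{X})+\mathbf{F},\qquad\lambda=Q/\nu. \label{eq:F}
\end{equation}
Here $\mathbf{F}$ is white Gaussian with variance $f=(Q+N_1)\nu_1/\nu$ and is independent of $(\mathbf{X},\mathbf{Y})$. Put $s^2=\rho\nu$, so that $\lambda^2s^2/f=\rho d/\nu_1$.

1. We have $I(W;\mathbf{Y},\mathbf{O})\le nC(P/\nu)+I(\mathbf{X};\mathbf{O}|\mathbf{Y})$. By Lemma~\ref{lem:rot} with $\Omega=(\mathbf{X},\mathbf{Y})$, the variable $\mathbf{a}_j^T\mathbf{F}$ is $\mathcal{N}(0,f)$ and independent of $(\mathbf{X},\mathbf{Y},O^{j-1})$. Hence $h(\mathbf{O}|\mathbf{X},\mathbf{Y})=\frac m2\log(2\pi ef)$. Also,
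\[
O_j-\lambda(1-\rho)\mathbf{a}_j^T\mathbf{Y}=\mathbf{a}_j^T\mathbf{F}-\lambda\mathbf{a}_j^T(\mathbf{X}-\rho\mathbf{Y}).
\]
By Bessel's inequality, the second moments of these $m$ variables sum to at most
\[
mf+\lambda^2\Ex\|\mathbf{X}-\rho\mathbf{Y}\|^2\le mf+n\lambda^2s^2 .
\]
The chain rule then gives $h(\mathbf{O}|\mathbf{Y})\le\frac m2\log(2\pi e(f+n\lambda^2s^2/m))$, and Fano's inequality gives~(\ref{eq:CRub}). The last term of~(\ref{eq:CRub}) is $O(\kappa\log(1/\kappa))$, so the comparison with $C_T$ follows from~(\ref{eq:sqrt}).

2. By~(\ref{eq:R2}), $v_1\ge p+\nu_1$ and $v=P+O(\sqrt P)$, as $P\to\infty$
\begin{equation}
C_T\le C(P/\nu)+\tfrac\kappa2\log(\nu/\nu_1)+o(1). \label{eq:CThigh}
\end{equation}
The receiver can do better if the input density has a small ripple, which makes some outputs more ambiguous than others. Sampling at those outputs gains at first order in the ripple, and the ripple costs only at second order.

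For $0\le\eta<1$, let $\mathbb{P}_\eta$ and $\Ex_\eta$ refer to the scalar input whose density is that of $\mathcal{N}(0,P)$ times $1+\eta\sin(\omega x)$, where $\omega=\sqrt2/s$. The sine is odd, so this is a probability density with second moment $P$. The receiver reads $M_1$ exactly when $Y$ lies in a set $B$. This defines a memoryless channel with output $Y^+=(Y,M_1 1_B(Y))$. If $\mathbb{P}_\eta(Y\in B)<\kappa$, then under i.i.d.\ random coding the sample budget is exceeded with vanishing probability. The coding theorem with an input cost~\cite{Gallager} then gives $C_R\ge I_\eta(X;Y^+)$.

Let $\xi=(X-\rho Y)/s$, which under $\mathbb{P}_0$ is standard normal and independent of $Y$. Let $r=\lambda^2s^2/(f+\lambda^2s^2)$. By~(\ref{eq:F}), the divergence of the law of $M_1$ given $(X,Y)$ from its $\mathbb{P}_0$-law given $Y$ is
\[
C(\rho d/\nu_1)+\tfrac r2(\xi^2-1).
\]
Using the $\mathbb{P}_0$-law of $Y^+$ as a reference measure, we obtain
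\begin{align*}
I_\eta(X;Y^+)={}&C(P/\nu)+\mathbb{P}_\eta(Y\in B)\,C(\rho d/\nu_1)\\
&+\tfrac r2\Ex_\eta[1_B(Y)(\xi^2-1)]-D_\eta ,
\end{align*}
where $D_\eta$ is the divergence of the $\mathbb{P}_\eta$-law of $Y^+$ from the reference. By data processing and the $\chi^2$ bound on divergence,
\[
D_\eta\le\eta^2\Ex_0\sin^2(\omega X)\le\eta^2/2 .
\]

Now $\omega X=\omega\rho Y+\sqrt2\,\xi$. For real $a$,
\begin{align*}
\Ex_0\sin(a+\sqrt2\,\xi)&=e^{-1}\sin a,\\
\Ex_0[(\xi^2-1)\sin(a+\sqrt2\,\xi)]&=-2e^{-1}\sin a .
\end{align*}
With $b=-e^{-1}\Ex_0[1_B(Y)\sin(\omega\rho Y)]$, it follows that
\begin{align*}
\mathbb{P}_\eta(Y\in B)&=\mathbb{P}_0(Y\in B)-\eta b,\\
\tfrac r2\Ex_\eta[1_B(Y)(\xi^2-1)]&=\eta rb .
\end{align*}

Let $B$ consist of those $y$ for which $\omega\rho y$, modulo $2\pi$, lies within $\pi\kappa'$ of $-\pi/2$. As $P\to\infty$ this phase becomes uniform under $\mathbb{P}_0$. Hence $\mathbb{P}_0(Y\in B)\to\kappa'$ and $b\to\sin(\pi\kappa')/(\pi e)$. Also $r\to d/\nu$ and $C(\rho d/\nu_1)\to\frac12\log(\nu/\nu_1)$.

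The map $x\mapsto x-\eta\sin(\pi x)/(\pi e)$ is an increasing bijection of $[0,1]$. Let $\kappa^*$ be the preimage of $\kappa$. Then $|\kappa^*-\kappa|\le\eta/(\pi e)$, so $\sin(\pi\kappa^*)\ge\sin(\pi\kappa)-\eta/e$. Every $\kappa'<\kappa^*$ meets the budget for large $P$. Let $P\to\infty$ and then $\kappa'\uparrow\kappa^*$. By~(\ref{eq:CThigh}) and $d<\nu$, the left side of~(\ref{eq:rev}) is at least
\[
\eta\,\frac{d\sin(\pi\kappa)}{\pi e\nu}-\eta^2\Big(\frac12+\frac1{\pi e^2}\Big).
\]
The maximizing $\eta$ is below one, and the maximum equals $d^2\sin^2(\pi\kappa)/[(2\pi^2e^2+4\pi)\nu^2]$. Since $2\pi^2e^2+4\pi<160$, this proves~(\ref{eq:rev}). $\hfill\square$

\subsection{A Fixed Number of Samples}
By~(\ref{eq:sqrt}), sparse sampling gains about $\sqrt{mn}$ nats per block, up to a constant factor. We now show that a gain of order $\sqrt n$ persists down to $m=1$.

Let $K_T$ and $K_R$ be the largest numbers of messages at block length $n$ and average error probability at most $\epsilon$, with the sampler at the transmitter and at the receiver respectively. Let $\Phi$ be the standard normal distribution function, and let $\chi$ be the norm of a standard Gaussian vector in $\mathbb{R}^m$. Put $V_0=P^2/2+P\nu$ and
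\begin{equation}
\Psi(\ell)=\Ex\max_{0\le u\le\sqrt{Pd}}\Phi\Big(\frac{u\chi-\ell}{\sqrt{V_0-u^2}}\Big). \label{eq:Psi}
\end{equation}
Since $V_0-Pd>0$, the function $\Psi$ is continuous and decreases strictly from $1$ to $0$.

\begin{thm}\label{thm:second}
Let $N_2=\infty$, and fix the channel parameters, $m\ge1$ and $0<\epsilon<1$. As $n\to\infty$,
\begin{align*}
\log K_T&=nC(P/\nu)+\sqrt n\,\ell_T/(P+\nu)+o(\sqrt n),\\
\log K_R&=nC(P/\nu)+\sqrt n\,\ell_R/(P+\nu)+o(\sqrt n),
\end{align*}
where $\Psi(\ell_T)=1-\epsilon$ and $\ell_R=\sqrt{V_0}\,\Phi^{-1}(\epsilon)$. Moreover, $\ell_T>\ell_R$.
\end{thm}

\emph{Remark:} The expansion of $\log K_R$ is that of the channel with no samples~\cite{Hayashi,PPV}. Differentiating shows that the best $u$ in~(\ref{eq:Psi}) is $\sqrt{Pd}$ if $\ell\le0$, and $\min(\sqrt{Pd},\chi V_0/\ell)$ otherwise. For $m=1$ and $\ell_T\le0$, the optimal scheme below is simple: measure $\mathbf{M}_1$ along the codeword, and flip the sign of the codeword if the result is negative.

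\emph{Proof:} The argument of $\Phi$ in~(\ref{eq:Psi}) has positive derivative at $u=0$ whenever $\chi>0$. So $\Psi(\ell)>\Phi(-\ell/\sqrt{V_0})$, which gives $\ell_T>\ell_R$.

Write $\mathbf{Z}=\mathbf{S}+\mathbf{Z}_0$ and $\sigma^2=P+\nu$. The symbols $O_p$ and $o_p$ denote orders in probability, uniformly over codes.

1. \emph{A limit law.} Take any code with the sampler at the transmitter. Write $\mathbf{X}=t\sqrt{nP}\,\mathbf{b}$ with $\|\mathbf{b}\|=1$ and $0\le t\le1$, and define
\[
T_n=\sqrt P\,\mathbf{b}^T\mathbf{Z}-\frac{P}{2\sqrt n}\Big(\frac{\|\mathbf{Z}\|^2}{\nu}-n\Big).
\]
Given $(W,\mathbf{O})$, the vector $\mathbf{Z}$ is Gaussian with mean $\hat{\mathbf{Z}}=\theta\sum_jO_j\mathbf{a}_j$. Its variance is $\nu_1$ on the sampled subspace and $\nu$ on the complement. By Lemma~\ref{lem:rot} we may write $\|\hat{\mathbf{Z}}\|=\sqrt d\,\chi$.

Let $\tau$ be the norm of the projection of $\mathbf{b}$ on the sampled subspace, and let $u=\tau\sqrt{Pd}$. Given $(W,\mathbf{O})$, the variable $\sqrt P\,\mathbf{b}^T\mathbf{Z}$ is Gaussian with variance $P\nu-u^2$ and mean at most $u\chi$. The mean equals $u\chi$ if the projection points along $\hat{\mathbf{Z}}$.

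Choose $\mathbf{a}_{m+1}$ so that $\mathbf{b}$ lies in the span of $\mathbf{a}_1,\ldots,\mathbf{a}_{m+1}$. These $m+1$ coordinates of $\mathbf{Z}$ contribute $o_p(1)$ to the second term of $T_n$. By Lemma~\ref{lem:rot}, the other coordinates are i.i.d.\ and independent of $(W,\mathbf{O},\mathbf{b}^T\mathbf{Z})$. Their contribution tends in law to $\mathcal{N}(0,P^2/2)$. Hence, for each $\ell$,
\begin{equation}
\Pr[T_n\ge\ell]\le\Psi(\ell)+o(1). \label{eq:Tn}
\end{equation}
Equality holds if $u$ is the maximizer in~(\ref{eq:Psi}) and
\begin{equation}
\mathbf{b}=\tau\hat{\mathbf{Z}}/\|\hat{\mathbf{Z}}\|+\sqrt{1-\tau^2}\,\mathbf{a}_{m+1}. \label{eq:b}
\end{equation}

Expanding $\|\mathbf{Y}\|^2=\|\mathbf{X}+\mathbf{Z}\|^2$ gives
\begin{align}
&\frac{\|\mathbf{Y}\|^2}{2\sigma^2}-\frac{\|\mathbf{Z}\|^2}{2\nu}=\frac{\sqrt n\,T_n}{\sigma^2}\nonumber\\
&\qquad-\frac{1-t}{\sigma^2}\Big[\frac{nP(1+t)}2+\sqrt{nP}\,\mathbf{b}^T\mathbf{Z}\Big]. \label{eq:exp}
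\end{align}
Since $\mathbf{b}^T\mathbf{Z}=O_p(1)$, the bracket is positive with probability tending to one.

2. \emph{Converse at the transmitter.} Let $\imath$ be the log-ratio, evaluated at $\mathbf{Y}$, of the density of $\mathbf{Y}$ given $(W,\mathbf{O})$ to the $\mathcal{N}(0,\sigma^2\mathbf{I}_n)$ density. Where $\imath<\log(K/n)$, the first density is at most $K/n$ times the second. Integrating over the disjoint decoding sets gives
\begin{equation}
\Pr[\hat W=W]\le\Pr[\imath\ge\log(K/n)]+1/n. \label{eq:meta}
\end{equation}
The $m$ sampled coordinates alter $\imath$ by $O_p(1)$, so
\[
\imath=nC(P/\nu)+\frac{\|\mathbf{Y}\|^2}{2\sigma^2}-\frac{\|\mathbf{Z}\|^2}{2\nu}+O_p(1).
\]
Suppose that $\log K\ge nC(P/\nu)+\sqrt n\,\ell/\sigma^2$ with $\ell>\ell'>\ell_T$. By~(\ref{eq:Tn}), (\ref{eq:exp}) and~(\ref{eq:meta}), the probability of correct decoding is at most $\Psi(\ell')+o(1)$. This is below $1-\epsilon$ for large $n$.

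3. \emph{Achievability at the transmitter.} Let $\ell<\ell'<\ell_T$ and $K=\lceil\exp(nC(P/\nu)+\sqrt n\,\ell/\sigma^2)\rceil$. Give each message an independent uniform orthonormal frame $\mathbf{a}_1,\ldots,\mathbf{a}_{m+1}$. The encoder samples along the first $m$ vectors and sends $\sqrt{nP}\,\mathbf{b}$, with $\mathbf{b}$ as in~(\ref{eq:b}) for the threshold $\ell'$. The decoder selects the message whose frame spans the subspace nearest to $\mathbf{Y}$.

The correct subspace contains $\mathbf{X}$, so its distance from $\mathbf{Y}$ is at most $\|\mathbf{Z}\|$. For a wrong subspace, given $(\mathbf{Y},\mathbf{Z})$, the squared distance divided by $\|\mathbf{Y}\|^2$ has the law $\mathrm{Beta}(\frac{n-m-1}2,\frac{m+1}2)$. For large $n$, its distribution function at $x$ is at most $n^mx^{(n-m-1)/2}$. By the union bound, the conditional error probability is at most $1/n$ whenever
\[
\frac{n-m-1}{2}\log\frac{\|\mathbf{Y}\|^2}{\|\mathbf{Z}\|^2}\ge\log K+(m+1)\log n .
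\]
Both $\|\mathbf{Y}\|^2/(n\sigma^2)$ and $\|\mathbf{Z}\|^2/(n\nu)$ are $1+O_p(n^{-1/2})$. By a Taylor expansion and~(\ref{eq:exp}) with $t=1$, the left side is $nC(P/\nu)+\sqrt n\,T_n/\sigma^2+O_p(1)$. Decoding thus succeeds with probability at least $\Psi(\ell')-o(1)$, which exceeds $1-\epsilon$ for large $n$.

4. \emph{Sampling at the receiver.} The code of step 3 with $\tau=0$ uses no samples and achieves $\ell_R$. For the converse, apply~(\ref{eq:meta}) to the output $(\mathbf{Y},\mathbf{O})$. As reference density take that of $\mathcal{N}(0,\sigma^2\mathbf{I}_n)$ times $\prod_j[\pi(1+o_j^2)]^{-1}$. By~(\ref{eq:F}) and Lemma~\ref{lem:rot}, the density of $\mathbf{O}$ given $(\mathbf{X},\mathbf{Y})$ is at most $(2\pi f)^{-m/2}$. Also $|O_j|\le\|\mathbf{M}_1\|=O_p(\sqrt n)$. So the samples add at most $O_p(\log n)$ to $\imath$. Now $\mathbf{b}$ is independent of $\mathbf{Z}$, and $T_n$ tends in law to $\mathcal{N}(0,V_0)$. Step 2 therefore applies with $\Phi(-\ell/\sqrt{V_0})$ in place of $\Psi(\ell)$. $\hfill\square$

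\subsection{Numerical Results}
We use the powers of the example in~\cite{PR} with unit channel gains: $P=2$, $Q=10$ and $N_0=N_1=1$, with $N_2=\infty$. The capacity is $0.0835$ nats with no samples and $0.358$ nats with all of $\mathbf{M}_1$. Table~\ref{tab:num} evaluates (\ref{eq:CF}), (\ref{eq:CRub}) and Theorem~\ref{thm:cap}.

\begin{table}[htp]
\caption{Rates in nats per channel use.}\label{tab:num}
\centering
\begin{tabular}{lccc}
\hline
$\kappa$ & $0.001$ & $0.01$ & $0.1$\\
\hline
Fixed samples, $C_F$ & $0.0841$ & $0.0888$ & $0.1348$\\
Upper bound on $C_R$ & $0.0868$ & $0.1051$ & $0.1895$\\
Steering transmitter, $C_T$ & $0.0929$ & $0.1114$ & $0.1721$\\
\hline
\end{tabular}
\end{table}

With one sample per hundred symbols, the steering transmitter gains about five times as much as fixed sampling, and more than any steering receiver can. Its optimal $\beta$ is about $3.6$, so roughly $72\%$ of its power amplifies the observation. At $\kappa=0.1$ the bound~(\ref{eq:CRub}) no longer decides which location is better. Locating the exact boundary between the two regimes of Theorem~\ref{thm:rx} remains open, as does the value of $C_R(\kappa)$.

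\end{document}
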